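# Regret $\frac12\sqrt{KT}$ in Multi-Armed Bandits Using a Two-Arm Memory

Claude

*Autonomous unpublished manuscript*

#### Abstract

A bandit algorithm with bounded arm memory may keep statistics for only $M$ of the $K$ arms. Roy Chaudhuri and Kalyanakrishnan (2020) bound its regret over $T$ rounds by $O(KM+(K^{3/2}/M)\sqrt{T\log(T/KM)})$, and later work has reached $\sqrt{KT}$ up to logarithmic factors. We ask what the restriction costs in the *leading constant*. We give an algorithm with $M=2$ whose regret, for a known horizon and rewards in $[0,1]$, is at most $\frac12\sqrt{KT}$ once $K$ and $T/K$ exceed an absolute constant.

The smallest published constant we know of, even with unlimited memory, is $\sqrt2$, and no algorithm can go below $0.451$. In this regime, therefore, storing two arms instead of all $K$ raises the minimax regret by at most 11%. When the horizon is unknown, we obtain the leading constant $1.25$.

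## 1 Introduction

The worst-case regret of a stochastic bandit with $K$ arms and horizon $T$ is of order $\sqrt{KT}$ (Auer et al. 2002; Audibert and Bubeck 2009). The classical algorithms that attain this rate keep a record for every arm. This paper concerns algorithms that may keep records for only $M$ arms at a time.

Liau et al. (2018) showed that a constant number of words suffices for regret logarithmic in $T$. Roy Chaudhuri and Kalyanakrishnan (2020) posed the problem for general $M$. Their main result (Theorem 4.1 there) states that for $2\le M<K$ and $T>KM^2(M+2)$, their algorithm UCB-M has regret

$$O\Big(KM+\frac{K^{3/2}}{M}\sqrt{T\log\frac{T}{KM}}\Big).\tag{1}$$

They left open whether bounded memory forces a lower bound beyond the unrestricted one.

Work on streaming bandits has since obtained $\tilde O(\sqrt{KT})$ with constant arm memory (Rathod 2021; Agarwal, Khanna, and Patil 2022; He, Ye, and Zhang 2025). Huang et al. (2026) obtain this rate while also limiting the number of batches. These results concern the rate, and leave room for memory to matter by a large factor. Without a memory restriction, the best published constant that we know is in the bound $\sqrt{2KT}$ of Lattimore and Szepesvári (2019). Zimmert and Lattimore (2019) attain $\sqrt{2KT}+48K$ efficiently. Both bounds also hold for adversarial rewards.

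We present an algorithm, PACE, that uses $M=2$ and has regret

$$\tfrac12\sqrt{KT}+O(K+\sqrt T).$$

The additive term can be dropped when $K$ and $T/K$ are large. This removes a factor $(K/M)\sqrt{\log(T/KM)}$ from (1), and for stochastic rewards it improves the unrestricted constant $\sqrt2$ by a factor $2\sqrt2$. It also limits the answer to the open question: for a known horizon and large $K$ and $T/K$, a worst-case lower bound for bounded memory can exceed the unrestricted minimax regret by at most 11%.

Several ingredients are borrowed.

- Our basic test is a one-sided sequential test (Wald 1947). Lai et al. (2011) and Chandrasekaran and Karp (2014) use such tests to search a population with known parameters for a good member.
- Discarding an arm against a stored benchmark appears in Liau et al. (2018) and Agarwal, Khanna, and Patil (2022).
- Keeping one incumbent against a stream of challengers appears in UCB-M and in Assadi and Wang (2020).
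- The recursion in our warm-up resembles that of Ji et al. (2027), who combine random subsets with a retained arm.

The new parts are the calibration that sets the pace of the search, the statistic that decides when to stop, and an analysis that reduces all instances to an inequality in two real variables.

## 2 Problem Definition

An instance has a finite set $\mathcal A$ of at most $K$ arms. Pulls of arm $a$ return independent rewards in $[0,1]$ from a fixed unknown distribution with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$. The *gap* of $a$ is $\mu^*-\mu_a$. We write $y_+=\max\{y,0\}$.

**Regret Minimisation.** If $a_t$ is the arm pulled in round $t$, the regret is

$$R_T^*=\sum_{t=1}^T\mathbb E[\mu^*-\mu_{a_t}].$$

The expectation covers the rewards and the algorithm's random choices.

**Memory Model.** We use the word RAM convention of Liau et al. (2018) and Roy Chaudhuri and Kalyanakrishnan (2020), in which an arm index, a counter or a real variable takes $O(1)$ words. An algorithm with arm memory size $M$ holds the indices and statistics of at most $M$ arms, pulls only those arms, and uses $O(M)$ words in all. An evicted arm may be loaded again, but its statistics are lost. Besides its two arms, our algorithm stores a few counters, a threshold and a running sum of thresholds.

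## 3 Key Intuitions

This section is informal, and the proofs do not depend on it. We measure time in units of $T$ and gaps in units of $\varepsilon=\frac12\sqrt{K/T}$. The unit of regret is then $\varepsilon T=\frac12\sqrt{KT}$, and our goal is regret at most 1.

**Paying for Discovery.** Draw a random arm and pull it until its total shortfall below a threshold $\theta$ reaches a small allowance $h$. Relative to $\theta$, this *trial* costs about $h$, however bad the arm is. If the best arm is drawn and $\mu^*>\theta$, it passes with probability at least $1-e^{-8h(\mu^*-\theta)}\approx 8h(\mu^*-\theta)$.

Suppose that allowance is spent at rate $\kappa$ and that $\mu^*$ exceeds the threshold by $x$. Regret then accrues at rate $\kappa+x$, and the best arm is discovered at rate at least $2\kappa x$. Since the discovery rate is proportional to $x$, the term $x$ contributes at most $1/(2\kappa)$ in expectation, however the threshold moves.

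**Setting the Pace.** A low threshold makes trials slow. An unnecessarily high one makes discovery unlikely. We use the lowest threshold above the incumbent at which allowance is spent at rate at least $\kappa$. This rate is an average over the arms, so it can be measured without remembering any of them.

**Knowing When to Stop.** Searching until the horizon gives the bound $\kappa+1/(2\kappa)\ge\sqrt2$. To do better we must stop soon after finding the best arm, although we cannot recognise it. We track

$$\lambda(t)=2\kappa\int_0^t\big(\theta(t)-\theta(s)\big)\,ds .$$

An arm above the current threshold would have escaped all trials so far with probability at most about $e^{-\lambda}$. A large $\lambda$ therefore makes stopping safe.

Moreover, when the best arm is discovered at the guaranteed rate, $\lambda$ jumps to the accumulated discovery rate. This is a standard exponential variable, whatever the other arms are. A stopping rule based on $(t,\lambda)$ can thus be analysed for all instances at once.

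## 4 Algorithm for a Known Horizon

### 4.1 Upper-Bounding Regret

The algorithm holds an *incumbent* $\hat a$, an estimate $v$ of its mean, and at most one *challenger*. For a precision $\gamma\in(0,1]$, let $L(\gamma)=\lceil4\gamma^{-2}\ln K\rceil$. There are two subroutines. Every call reads the current value of $v$.

**TRIAL$(\theta,h,\gamma)$.**

1. Draw a challenger $a$ uniformly from $\mathcal A$, independently of the past.
2. Pull $a$ until its rewards $X_1,\dots,X_n$ satisfy $\sum_{i\le n}(\theta-X_i)\ge h$, or until $n=L(\gamma)$. The *length* of the trial is $n$.
3. If $n=L(\gamma)$ and the average reward exceeds $v$, set $\hat a=a$ and set $v$ to that average.

**PREPARE$(\gamma)$.**

1. Pull $\hat a$ a total of $L(\gamma)$ times, and overwrite $v$ with the average reward.
2. Run TRIAL$(v,1/\gamma,\gamma)$ a total of $\lceil\sqrt K\rceil$ times.

The pace and the stopping boundary are

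$$\kappa=0.94,\qquad \phi(\lambda)=\tfrac15\max\{1,\;2.2-\lambda\}.$$

**Algorithm 1: PACE.** *Input:* $K$, $T$, and a constant $\delta\in(0,1)$. The algorithm halts when the horizon runs out.

1. Set $\varepsilon=\frac12\sqrt{K/T}$ and $\nu=\lceil\ln\min\{K,T/K\}\rceil$. Let $\hat a$ be any arm.
2. *Warm-up.* For $w=0,1,\dots$, as long as $2^{-w}\ge\varepsilon/\delta$: set $\gamma=2^{-w}$, run PREPARE$(\gamma)$, and then run TRIAL$(v+2\gamma,1/\gamma,\gamma)$ a total of $10K$ times.
3. Set $\gamma=\varepsilon/\nu$, $N=\nu K$ and $h=\kappa\varepsilon T/N$. Run PREPARE$(\gamma)$.
4. *Calibration.* For $i=0,1,\dots,\nu^3$:
   - Set $\theta_0=v+2\gamma+i\varepsilon/\nu^3$.
   - Run TRIAL$(\theta_0,h,\gamma)$ a total of $\lceil\sqrt K\rceil$ times, with its step 3 disabled.
   - Leave the loop if the average length of these trials is at most $T/N$.
5. *Search.* For $j=0,1,\dots$:
   - Set $\theta_j=\max\{\theta_0,v\}$ and $\lambda_j=\frac{2\kappa}{N\varepsilon}\sum_{i<j}(\theta_j-\theta_i)$.
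   - Leave the loop if $j=N$, or if both $v\ge\theta_0-2\gamma$ and $j/N\ge\phi(\lambda_j)$.
   - Run TRIAL$(\theta_j,h,\gamma)$.
6. *Commitment.* Pull $\hat a$ in all remaining rounds.

Computing $\lambda_j$ requires only the running sum of the thresholds. PACE therefore has arm memory size 2 and uses $O(1)$ words.

**Theorem 4.1.** *There are absolute constants $\delta$ and $n_0$ such that, for all $K\ge n_0$ and $T\ge n_0K$, and on every instance with at most $K$ arms, PACE incurs regret*

$$R_T^*\le\tfrac12\sqrt{KT}.$$

*Consequently, for all $K$ and $T$, regret $\frac12\sqrt{KT}+O(K+\sqrt T)$ is attainable with arm memory size 2.*

**Proof Summary.** The full proof is in Appendices A and B. The warm-up finds an incumbent with gap $O(\varepsilon/\delta)$ at cost $O(\delta\varepsilon T)$ (Lemma A.3). The calibration makes trials last about $T/N$ rounds, or possibly less if the incumbent is already close to the threshold (Lemma A.4). The remaining regret is then bounded by a simple functional of the thresholds (Lemma A.5). A coupling with an exponential variable bounds its expectation by an explicit function of two variables (Lemma A.6). That function never exceeds $0.999$ (Lemma B.1).

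### 4.2 Comparison with Unbounded Memory

The next bound serves only as a yardstick. It follows from the instances of Auer et al. (2002) and the change-of-measure method of Garivier, Ménard, and Stoltz (2019), by keeping track of constants. Appendix C gives the calculation.

**Proposition 4.2.** *If $K$ and $T/K$ are sufficiently large, then every algorithm, whatever its memory, has $R_T^*\ge0.451\sqrt{KT}$ on some $K$-armed Bernoulli instance.*

Since $0.5/0.451<1.11$, the minimax regret with $M=2$ is at most $1.11$ times the minimax regret with $M=K$ in this regime.

## 5 Algorithm for an Unknown Horizon

UCB-M does not need to know $T$. To match this, we use the standard device of geometric restarts with a random offset. Draw $\omega$ uniformly from $[0,1)$, and let epoch $i=0,1,\dots$ end at round $\lceil5^{i+\omega}\rceil$. Put $K'=\max\{K,n_0\}$. In each epoch of length at least $n_0K'$, run PACE afresh with inputs $K'$ and that length. In shorter epochs, pull any arm.

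**Corollary 5.1.** *This algorithm has arm memory size 2, does not use $T$, and satisfies $R_T^*\le1.25\sqrt{KT}+O(K+\sqrt T)$ for every $T$.*

The proof is in Appendix C.

## 6 Conclusion

With many arms and a long, known horizon, two stored arms suffice for regret $\frac12\sqrt{KT}$. This is within 11% of what any amount of memory can achieve.

The result is theoretical. We have not optimised $\delta$ or $n_0$, the value of $n_0$ given by the proof is very large, and we report no experiments. We also do not claim that $\frac12$ or $1.25$ is optimal. It remains open whether the leading constants for $M=2$ and $M=K$ coincide.

## A Proof of Theorem 4.1 from Section 4.1

Fix $\delta\in(0,1)$ and let $\min\{K,T/K\}\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit. They may depend on $\delta$, but are uniform over instances and over the histories on which we condition. The letter $C$ denotes absolute constants, independent of $\delta$. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

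Every pull has nonnegative regret. We may therefore let steps 2–4 run to completion, and then charge for a full $T$ further rounds. We also imagine the search continued until its own stopping rule applies.

**Lemma A.1.** *Consider TRIAL$(\theta,h,\gamma)$ with $\theta\le3$. Condition on the past and on the challenger $a$, and let $\tau$ be the length.*

*(a) $(\theta-\mu_a)_+\,\mathbb E\tau\le h+3$. Hence the expected regret of the trial is at most $(\mu^*-\theta)_+\,\mathbb E\tau+h+3$.*

*(b) Suppose that step 3 of the trial is enabled and $\mu_a\ge\theta+x$ with $x\ge0$. Then the trial ends with $v\ge\mu_a-\gamma$ with probability at least $(1-e^{-8hx})(1-K^{-8})$.*

*Proof.* (a) We always have $\sum_{i\le\tau}(\theta-X_i)\le h+3$. By Wald's identity, this sum has mean $(\theta-\mu_a)\mathbb E\tau$.

(b) Generate all $L=L(\gamma)$ rewards in advance. By Hoeffding's lemma, $\exp(8x\sum_{i\le n}(\theta-X_i))$ is a supermartingale. By the maximal inequality, all partial sums stay below $h$ with probability at least $1-e^{-8hx}$. By Hoeffding's inequality, the average reward is at least $\mu_a-\gamma$ with probability at least $1-K^{-8}$.

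Both events are increasing in the independent rewards, so they are positively correlated (Harris's inequality). When both occur, the trial has length $L$ and ends with $v\ge\mu_a-\gamma$. ∎

All thresholds used by PACE are at most 3.

A *phase* starts with a call to PREPARE and lasts until the next such call, if there is one. For a phase with precision $\gamma$, let $D$ be the gap of the incumbent at its start. Let $W$ be the largest value of $|v-\mu_{\hat a}|$ over the estimates stored during the phase.

Each such estimate is the average of one of at most $K^2$ fresh blocks of $L(\gamma)$ rewards. Given the history before the phase, Hoeffding's inequality yields $\Pr\{W>s\gamma\}\le2K^{2-8s^2}$. Thus

$$\Pr\{W>\gamma\}\le2K^{-6},\qquad \mathbb EW^2\le2\gamma^2.\tag{2}$$

The same bounds hold, given the history up to the start of any trial, for the estimates stored from then on.

After the first estimate of a phase, $v$ never decreases, and every threshold is at least that first estimate. So, throughout the phase,

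$$(\mu^*-\theta)_+\le D+W,\qquad \mu^*-\mu_{\hat a}\le D+2W.\tag{3}$$

Call PREPARE *successful* if, at its end, at most a fraction $K^{-1/4}$ of the arms have mean above $v+\gamma$.

**Lemma A.2.** *Given the history up to the end of its first step, PREPARE is successful with probability at least $1-e^{-K^{1/4}/2}$.*

*Proof.* Let $u$ be the largest number such that at least a fraction $K^{-1/4}$ of the arms have mean at least $u$. It suffices to reach $v\ge u-\gamma$. As long as $v<u-\gamma$, Lemma A.1(b) with $x=\gamma$ and $h=1/\gamma$ shows that each trial achieves this with probability at least $K^{-1/4}/2$. There are at least $\sqrt K$ trials. ∎

**Lemma A.3.** *The warm-up has expected regret at most $C\delta\varepsilon T$. The gap $D$ of the incumbent at its end satisfies $\|D\|_2\le16\varepsilon/\delta$.*

*Proof.* Let $D_w$ be the gap at the start of phase $w$, and let $\gamma=2^{-w}$.

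*The gap.* As long as $v<\mu^*-3\gamma$, each of the $10K$ trials raises $v$ to at least $\mu^*-\gamma$ with probability at least $1/(2K)$, by Lemma A.1(b). Let $E$ be the event that the phase ends with $v<\mu^*-3\gamma$. Given the history before the phase, $E$ has probability at most $e^{-5}$. By (3),

$$D_{w+1}\le3\gamma+2W+D_w\mathbf 1_E .$$

With (2), this gives $\|D_{w+1}\|_2\le6\gamma+e^{-5/2}\|D_w\|_2$. Since $D_0\le1$, induction yields $\|D_w\|_2\le16\cdot2^{-w}$. The first $w$ that is not executed has $2^{-w}<\varepsilon/\delta$, which proves the second claim.

*The regret.* Condition on the history up to the first estimate $v'$ of phase $w$. In each of the $10K$ trials, a challenger with $\mu_a\le v+\gamma$ has expected length at most $4/\gamma^2$, by Lemma A.1(a). By Lemma A.2, the expected total length of all trials in the phase is therefore at most

$$\lceil\sqrt K\rceil L(\gamma)+10K\Big(\frac4{\gamma^2}+L(\gamma)\big(K^{-1/4}+e^{-K^{1/4}/2}\big)\Big)\le\frac{CK}{\gamma^2}.$$

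All thresholds are at least $v'$, and $\mathbb E(\mu^*-v')_+\le\mathbb E[D_w+W]\le18\gamma$. By Lemma A.1(a), the expected regret of the phase is at most

$$L(\gamma)\,\mathbb ED_w+18\gamma\cdot\frac{CK}{\gamma^2}+11K\Big(\frac1\gamma+3\Big)\le\frac{CK}\gamma .$$

The sum over phases is at most $CK\delta/\varepsilon$, and $K/\varepsilon=4\varepsilon T$. ∎

**The Final Phase.** From now on, $\gamma$, $N$, $h$, $L=L(\gamma)$, $D$ and $W$ refer to the phase that begins in step 3. We will use

$$\nu\to\infty,\quad \nu=O(\ln K),\quad \nu^2\varepsilon\to0,\quad \frac TN=\frac1{4\nu\varepsilon^2},\quad h=\frac{\kappa}{4\nu\varepsilon}\le\frac1\gamma,\quad L=O(\ln^4K)\,\frac TN.\tag{4}$$

Let $\ell(\theta)$ be the expected length of TRIAL$(\theta,h,\gamma)$, averaged over the challenger. This is a deterministic, non-increasing function of $\theta$.

**Lemma A.4.** *Steps 3 and 4 have expected regret $o(\varepsilon T)$. With probability $1-o(1)$, both of the following hold at their end:*

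*(a) $\ell(\theta_0)\le(1+o(1))\,T/N$;*

*(b) either $\theta_0=v+2\gamma$, or $\ell(\theta_0)\ge(1-o(1))\,T/N$.*

*Proof.* The two steps run $O(\nu^3\sqrt K)$ trials, each with allowance at most $1/\gamma$. They take $O(\nu^3\sqrt K L)=o(T)$ rounds. By Lemma A.1(a) and (3), their expected regret is at most

$$o(T)\,\mathbb E[D+W]+O(\nu^4\sqrt K/\varepsilon)=o(\varepsilon T).$$

Suppose that PREPARE is successful. The value $v$ stays fixed during the calibration. For $\theta\ge v+2\gamma$, define

$$F(\theta)=\frac1{|\mathcal A|}\sum_{a:\ \mu_a\le v+\gamma}\frac1{\theta-\mu_a}.$$

Take an arm in this sum, so that $g=\theta-\mu_a\ge\gamma$. Let $\tau'$ be the length of its trial without the cap $L$. Since $h\le L\gamma/2$, Hoeffding's inequality gives $\Pr\{\tau'>n\}\le e^{-n\gamma^2/2}$ for $n\ge L$. Hence $\mathbb E(\tau'-L)_+\le3\gamma^{-2}K^{-2}$. Wald's identity gives $h\le g\,\mathbb E\tau'\le h+3$. The arms outside the sum contribute at most $LK^{-1/4}$ to $\ell(\theta)$. So, by (4),

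$$|\ell(\theta)-hF(\theta)|\le\frac3\gamma+\frac3{\gamma^2K^2}+\frac L{K^{1/4}}=o(T/N).$$

The function $F$ is $\gamma^{-2}$-Lipschitz, and $h\gamma^{-2}\varepsilon/\nu^3=\kappa T/(N\nu)$. The values of $\ell$ at adjacent grid points therefore differ by $o(T/N)$.

By Chebyshev's inequality and a union bound, with probability at least $1-(\nu^3+1)K^{-1/4}$ every measured average length is within $LK^{-1/8}=o(T/N)$ of its mean. Assume this.

If the loop ends because an average is at most $T/N$, then (a) follows. Otherwise it ends at $i=\nu^3$, where $hF(\theta_0)\le h/\varepsilon=\kappa T/N$, and (a) follows again. If the loop ends at some $i>0$, the average at $i-1$ exceeded $T/N$, which gives (b). ∎

**Decomposition of the Remaining Regret.** Let $J$ be the index at which the search stops, and let $\tau_j$ be the length of its trial $j$. Put

$$x_j=(\mu^*-\theta_j)_+/\varepsilon,$$

a non-increasing sequence. Among the first $T$ rounds after the calibration, charge $\varepsilon x_j$ to each round of trial $j$, and charge the incumbent's gap to each round of commitment. Let $U$ be the total charge, and set

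$$Z=\kappa J/N+U/(\varepsilon T).$$

The event $\{j<J\}$ is determined before trial $j$. So, by Lemma A.1(a), the expected regret of these rounds is at most

$$\mathbb EU+(h+3)\,\mathbb EJ\le\varepsilon T\,\mathbb EZ+3N=\varepsilon T\,(\mathbb EZ+o(1)).\tag{5}$$

By (3), $Z\le1+(D+2W)/\varepsilon$, and so $\|Z\|_2\le20/\delta$. By Cauchy–Schwarz, events of probability $o(1)$ contribute $o(1)$ to $\mathbb EZ$. The event $\{D>\varepsilon/\delta^3\}$ has probability at most $256\delta^4$, so it contributes at most $320\delta$.

Call the history up to the end of the calibration *good* if:

- $D\le\varepsilon/\delta^3$;
- all estimates stored so far in this phase have error at most $\gamma$;
- conclusions (a) and (b) of Lemma A.4 hold.

In the next two lemmas we condition on a good history. In particular, $x_0\le\delta^{-3}$.

Call a run of the search *regular* if every estimate it stores has error at most $\gamma$, and

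$$\Big|\sum_{i<j}\big(\tau_i-\ell(\theta_i)\big)\Big|\le TK^{-1/4}\quad\text{for all } j\le J.$$

These sums, stopped at $J$, form a martingale with variance at most $NL^2=O(T^2\ln^8K/K)$. By Doob's inequality and (2), a run is regular with probability $1-o(1)$.

For any run, define

$$t=J/N,\qquad x(s)=x_{\lfloor sN\rfloor},\qquad \Lambda(s)=2\kappa\int_0^sx(r)\,dr\qquad(0\le s\le t).$$

**Lemma A.5.** *On a regular run,*

$$Z\le\kappa t+\frac{\Lambda(t)}{2\kappa}+(1-t)\,x(t)+o(1),\tag{6}$$

*and, for all $j\le J$,*

$$\big|\lambda_j-\Lambda(j/N)+2\kappa(j/N)\,x_j\big|\le2/\nu.\tag{7}$$

*Proof.* Let $\sigma_j=\sum_{i<j}\tau_i$. Since $\theta_i\ge\theta_0$, Lemma A.4(a) and regularity give $\sigma_j\le(j/N+o(1))T$ for all $j\le J$. There are two cases.

*The search ends with $v\ge\theta_0-2\gamma$.* Then $v\ge\theta_J-2\gamma$, so the final incumbent has gap at most $\varepsilon x_J+3\gamma$.

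*The search ends with $v<\theta_0-2\gamma$.* Then $J=N$, every threshold equals $\theta_0$, and the second alternative of Lemma A.4(b) holds. Hence $\sigma_J\ge(1-o(1))T$. The commitment then lasts $o(T)$ rounds, with gap at most $D+2\gamma=O(\varepsilon)$.

In both cases,

$$\frac U\varepsilon\le\sum_{j<J}x_j\tau_j+(T-\sigma_J)x_J+o(T)=Tx_J+\sum_{j=1}^J(x_{j-1}-x_j)\,\sigma_j+o(T).$$

The coefficients $x_{j-1}-x_j$ are nonnegative and sum to at most $\delta^{-3}$. We may thus replace each $\sigma_j$ by $jT/N$ at a cost of $o(T)$. Summing by parts again gives (6).

For (7), note that $v\le\mu^*+\gamma$ throughout. If $\theta_0\ge\mu^*+\gamma$, all thresholds are equal and every term in (7) vanishes. Otherwise, each $\theta_j$ lies between $\mu^*-\varepsilon x_j$ and $\mu^*-\varepsilon x_j+\gamma$. Then $(\theta_j-\theta_i)/\varepsilon$ differs from $x_i-x_j$ by at most $1/\nu$. Sum over $i<j$ and multiply by $2\kappa/N$. ∎

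For $t\in[1/5,1]$ and $\Lambda\ge0$, define $\psi(t)=(2.2-5t)_+$ and

$$S(t,\Lambda)=te^{-\Lambda}+\int_0^\Lambda\max\Big\{\frac{ty}\Lambda,\ \phi(y)\Big\}e^{-y}\,dy,$$

$$V(t,\Lambda)=\kappa S(t,\Lambda)+\frac1{2\kappa}\Big[1-e^{-\Lambda}+\frac{1-t}t\big(\Lambda-\psi(t)\big)e^{-\Lambda}\Big].\tag{8}$$

The integral is zero when $\Lambda=0$.

**Lemma A.6.** *Given a good history, $\mathbb E\big[Z\,\mathbf 1\{\text{the run is regular}\}\big]\le\sup V+o(1)$.*

*Proof.* **Step 1: Hits.** Suppose $x_j>0$, and note that $8h\varepsilon=2\kappa/\nu$. By Lemma A.1(b), trial $j$ ends with $v\ge\mu^*-\gamma$ with conditional probability at least

$$\frac1K\big(1-e^{-2\kappa x_j/\nu}\big)(1-K^{-8})\ge(1-\eta)\frac{2\kappa x_j}N,\qquad \eta=\frac1{\delta^3\nu}+K^{-8}=o(1).$$

Here we used $1-e^{-z}\ge z(1-z/2)$. Using extra randomness, in the analysis only, select a sub-event whose conditional probability is exactly

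$$1-\exp\big(-(1-\eta)\,2\kappa x_j/N\big).$$

Call it a *hit*. When $x_j=0$ there is no hit. A trial that is not a hit may still change the incumbent, even to the best arm.

**Step 2: A coupling.** Generate a *reference run* of the search by drawing each trial from its conditional law given the past and given that it is not a hit. Below, $t$, $x(\cdot)$ and $\Lambda(\cdot)$ belong to the reference run, and $\Lambda=\Lambda(t)$. Let $\xi$ be an independent exponential variable of rate $1-\eta$.

Construct the actual run as follows.

- If $\xi\ge\Lambda$, it equals the reference run.
- Otherwise, let $j$ satisfy $\Lambda(j/N)\le\xi<\Lambda((j+1)/N)$. Copy the trials before $j$, draw trial $j$ conditionally on a hit, and continue without conditioning.

By the memoryless property of $\xi$, each trial up to the first hit is a hit with the probability specified in Step 1. The actual run therefore has the correct law.

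Given the reference run, the two runs coincide with probability at least $e^{-\Lambda}\ge e^{-2/\delta^3}$. The actual run is irregular with probability $o(1)$, so the same is true of the reference run.

**Step 3: The cost given $\xi$.** Suppose that the actual run is regular. If $\xi\ge\Lambda$, then (6) gives

$$Z\le\kappa t+\frac\Lambda{2\kappa}+(1-t)\,x(t)+o(1).\tag{9}$$

Now let $\xi<\Lambda$, with the first hit in trial $j$. The function $\Lambda(\cdot)$ is concave and vanishes at 0, so $j/N\le t\xi/\Lambda$. A hit requires $\mu^*>\theta_j\ge\theta_0$. At every later index $j'$, the actual run therefore has $v\ge\mu^*-\gamma>\theta_0-2\gamma$ and $x_{j'}\le1/\nu$. By (7), it also has $\lambda_{j'}\ge\xi-4/\nu$.

As $\phi$ is non-increasing and Lipschitz, the actual run stops after at most $N(\max\{t\xi/\Lambda,\phi(\xi)\}+o(1))$ trials. Its final value of $\Lambda(\cdot)$ is at most $\xi+2x_0/N+2/\nu=\xi+o(1)$. Applying (6) to the actual run gives

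$$Z\le\kappa\max\Big\{\frac{t\xi}\Lambda,\ \phi(\xi)\Big\}+\frac\xi{2\kappa}+o(1).\tag{10}$$

**Step 4: Averaging.** The main terms on the right of (9) and (10) are nonnegative and $O(1)$. The law of $\xi$ is within total variation distance $\eta$ of the standard exponential law. Given the reference run, the expectation of $Z$ on regular actual runs is thus at most

$$\kappa S(t,\Lambda)+\frac{1-e^{-\Lambda}}{2\kappa}+(1-t)\,x(t)\,e^{-\Lambda}+o(1).\tag{11}$$

The stopping rule ensures $t\ge\phi(\lambda_J)$, including when $J=N$. Since also $\lambda_J\ge0$, we have $t\ge1/5$ and $\lambda_J\ge\psi(t)$. If the reference run is regular, (7) now gives

$$x(t)\le\frac{\Lambda-\psi(t)}{2\kappa t}+o(1),$$

so (11) is at most $V(t,\Lambda)+o(1)$. Irregular reference runs contribute $o(1)$. ∎

**Proof of Theorem 4.1.** Lemma B.1 below states that $\sup V\le0.999$. Combine it with Lemmas A.3, A.4 and A.6, inequality (5), and the bounds on exceptional events that follow (5). This gives

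$$R_T^*\le\big(0.999+C\delta+o(1)\big)\,\varepsilon T .$$

Fix $\delta$ so that $C\delta\le0.0005$. Then choose $n_0$ so that the $o(1)$ term is at most $0.0005$ whenever $\min\{K,T/K\}\ge n_0$. Since $\varepsilon T=\frac12\sqrt{KT}$, the first claim follows.

For arbitrary $K$ and $T$, put $K'=\max\{K,n_0\}$. If $T\ge n_0K'$, run PACE with $K'$. Its regret is at most $\frac12\sqrt{KT}+\frac12\sqrt{n_0T}$. Otherwise, any algorithm has regret at most $n_0K'=O(K)$. ∎

## B Upper-Bounding the Function $V$

**Lemma B.1.** *The function $V$ in (8) is at most $0.999$ on $[1/5,1]\times[0,\infty)$.*

*Proof.* Write $t_0=0.44=\phi(0)$, and let $Y$ be a standard exponential variable.

**Step 1: Reduction to three values of $t$.** Fix $\Lambda$. The function $S$ is convex in $t$. On $[t_0,1]$ we have $\psi=0$, so $V$ is convex in $t$ and is largest at an endpoint.

On $[1/5,t_0]$, the expression $\frac{1-t}t(\Lambda-\psi(t))$ equals $(\Lambda-2.2)/t$ plus an affine function of $t$. Define

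$$\tilde V(t,\Lambda)=V(t,\Lambda)+\frac{e^{-\Lambda}}{2\kappa}\,(2.2-\Lambda)_+\,\frac{(t_0-t)^2}{t\,t_0^2}.$$

The last fraction is $1/t$ plus an affine function, so $\tilde V$ is convex in $t$ on this interval. Also $\tilde V\ge V$, with equality at $t_0$. It therefore suffices to bound $\tilde V(1/5,\cdot)$, $V(t_0,\cdot)$ and $V(1,\cdot)$.

**Step 2: The case $t=1/5$.** Since $\phi\ge1/5$,

$$S(1/5,\Lambda)\le\mathbb E\phi(Y)=0.2+0.2\,(0.2+e^{-1.2})<0.3003 .$$

The last fraction in $\tilde V$ is less than $1.5$ at $t=1/5$. Hence

$$\tilde V(1/5,\Lambda)\le0.3003\,\kappa+\frac{1+e^{-\Lambda}\max\{4\Lambda-5.8,\ 2.5\Lambda-2.5\}}{2\kappa}.$$

The functions $(4\Lambda-5.8)e^{-\Lambda}$ and $(2.5\Lambda-2.5)e^{-\Lambda}$ have maxima $4e^{-2.45}$ and $2.5e^{-2}$. Both are below $0.3452$. Thus $\tilde V(1/5,\Lambda)<0.998$.

**Step 3: For $t\in\{t_0,1\}$, $V$ decreases on $\Lambda\ge1.8$.** For these $t$ and $\Lambda>0$,

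$$S(t,\Lambda)=\mathbb E\min\big\{t,\ \max\{tY/\Lambda,\phi(Y)\}\big\}.$$

Let $c$ be the unique solution of $tc/\Lambda=\phi(c)$, so that $c\le t_0\Lambda/t\le\Lambda$. Put $A=1/t-1$. Then

$$\frac{\partial V}{\partial\Lambda}=-\frac{\kappa t}{\Lambda^2}\int_c^\Lambda ye^{-y}\,dy+\frac{e^{-\Lambda}}{2\kappa}\,(1+A-A\Lambda).\tag{12}$$

Let $\Lambda\ge1.8$. If $t=t_0$, then $A=14/11$ and $1+A-A\Lambda<0$, so (12) is negative. If $t=1$, substitute $y=\Lambda r$ and use $e^z\ge1+z$ to get

$$e^\Lambda\frac{\partial V}{\partial\Lambda}\le\frac1{2\kappa}-\kappa\int_{0.44}^1r\big(1+1.8(1-r)\big)\,dr<\frac1{2\kappa}-0.58\,\kappa<0 .$$

**Step 4: For $t\in\{t_0,1\}$, $V$ is concave on $0\le\Lambda\le1.8$.** In this range $c=2.2\Lambda/(5t+\Lambda)$, because this value is below $1.2$ and so lies on the sloping part of $\phi$. Direct integration gives

$$S(t,\Lambda)=t\,\frac{1-e^{-\Lambda}}\Lambda+t_0\Big(1-\frac{1-e^{-c}}c\Big).\tag{13}$$

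The second term equals $t_0(1-\int_0^1e^{-cr}dr)$. It is concave and increasing in $c$, and $c$ is concave in $\Lambda$, so it is concave in $\Lambda$.

The second derivative of the remaining terms of $V$, multiplied by $e^\Lambda$, is

$$\kappa t\int_0^1r^2e^{\Lambda(1-r)}\,dr-\frac{1+A(2-\Lambda)}{2\kappa}.$$

The integral is at most its value at $\Lambda=1.8$, which is $2(e^{1.8}-4.42)/1.8^3<0.56$. The expression is therefore at most $0.56\,\kappa-1/(2\kappa)<0$.

**Step 5: Two tangent lines.** Formulas (8), (12) and (13) give the following values, rounded to five decimals.

| $t$ | $\Lambda$ | $c$ | $S$ | $V$ | $\partial V/\partial\Lambda$ |
|---|---|---|---|---|---|
| $1$ | $0.95$ | $0.35126$ | $0.71451$ | $0.99784$ | $0.00066$ |
| $0.44$ | $1.5$ | $0.89189$ | $0.37676$ | $0.99396$ | $0.00315$ |

A concave function lies below its tangents, and both slopes are positive. So, on $[0,1.8]$,

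$$V(1,\cdot)\le0.9979+0.85\cdot0.0007<0.999,\qquad V(t_0,\cdot)\le0.9940+0.3\cdot0.0032<0.999 .$$

Step 3 extends both bounds to all $\Lambda\ge0$. ∎

## C Proofs from Sections 4.2 and 5

**Proof of Proposition 4.2.** Let $\Delta=1.12\sqrt{K/(2T)}$. Under $P_0$, all arms are Bernoulli with mean $1/2$. Under $P_i$, arm $i$ has mean $1/2+\Delta$ instead. Write $\mathrm{kl}$ for the Bernoulli relative entropy, and let $d=\mathrm{kl}(1/2,1/2+\Delta)=(2+o(1))\Delta^2$. Put

$$\beta_t=\frac1K\sum_{i=1}^KP_i\{a_t\ne i\}.$$

The corresponding average under $P_0$ is $1-1/K$. By the chain rule, the relative entropies $\mathrm{KL}(P_0\|P_i)$ of the history up to the choice of $a_t$ sum over $i$ to $(t-1)d$. Data processing and joint convexity give

$$\frac{(t-1)d}K\ge\mathrm{kl}\Big(1-\frac1K,\ \beta_t\Big)\ge\Big(1-\frac1K\Big)\ln\frac1{\beta_t}-\frac{\ln(eK)}K .$$

Hence $\beta_t\ge\exp\big(-\frac{(t-1)d+\ln(eK)}{K-1}\big)$. The regret, averaged over $i$, is

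$$\Delta\sum_{t\le T}\beta_t\ge(1-o(1))\,\Delta T\int_0^1e^{-1.2544s}\,ds=(1-o(1))\,\frac{1-e^{-1.2544}}{1.12\sqrt2}\sqrt{KT}.$$

The last fraction exceeds $0.4512$. ∎

**Proof of Corollary 5.1.** Epoch $i$ has length $T_i\le\frac45\,5^{i+\omega}+2$. Let $I$ be the first index with $5^{I+\omega}\ge T$. Then $5^{I+\omega}=5^{\omega'}T$, where $\omega'$ is uniform on $[0,1)$. Summing a geometric series gives

$$\mathbb E\sum_{i\le I}\sqrt{T_i}\le\frac{2\sqrt T}{\sqrt5-1}\,\mathbb E\,5^{\omega'/2}+O(1)=\frac4{\ln5}\sqrt T+O(1).$$

The epochs shorter than $n_0K'$ have total length $O(K)$. By Theorem 4.1, every other epoch has expected regret at most $\frac12\sqrt{K'T_i}$, given $\omega$. Therefore

$$R_T^*\le\frac2{\ln5}\sqrt{K'T}+O(K)\le1.25\sqrt{KT}+O(K+\sqrt T).\qquad∎$$
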